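\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[round,semicolon,authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bPi}{\boldsymbol{\pi}}
\newcommand{\bOne}{\boldsymbol{1}}
\renewcommand{\tilde}{\widetilde}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf On the Chernoff ratio of spectral embeddings in\\ homogeneous balanced block models: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
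\maketitle

\begin{abstract}
Adjacency and Laplacian spectral embedding can be compared through the Chernoff information between their limiting Gaussian clusters. Cape, Tang, and Priebe found the resulting ratio in closed form for $K$-block stochastic block models with homogeneous balanced affinity structure. We give a short proof of their theorem. Both embeddings are governed by one weighted sum of squares. After two block labels are exchanged, the parallelogram law solves the optimization problems in the numerator and the denominator simultaneously. No explicit latent positions or inverse covariance matrices are computed. The same proof covers disassortative models for every $K$.
\end{abstract}

\section{Preface}
\label{sec:preface}
Spectral clustering begins with a choice of matrix, most often the adjacency matrix or the normalized Laplacian. For stochastic block model graphs, \citet{cape2018} quantify the effect of this choice by a ratio $\rho^{\star}$ of large-sample Chernoff informations. Their main theorem evaluates $\rho^{\star}$ when there are $K$ equally likely blocks, with edge probability $a$ inside blocks and $b<a$ across blocks.

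This paper derives that theorem directly from the definition of $\rho^{\star}$. The only tools are the Cauchy--Schwarz inequality and an identity for two real numbers. The material is arranged in the following way.
\begin{itemize}
\item Section~\ref{sec:intro} specifies the model and reviews earlier work.
\item Sections~\ref{sec:prelim} and~\ref{sec:performance} recall the limiting covariance matrices and the ratio $\rho^{\star}$.
\item Section~\ref{sec:structure} states the theorem and interprets it.
\item Section~\ref{sec:discussion} compares the new argument with the original one.
\item Section~\ref{sec:supp} contains the whole proof.
\end{itemize}

\section{Introduction}
\label{sec:intro}
We work with the following random graphs \citep{holland1983}.

\begin{definition}[Homogeneous balanced stochastic block model]
\label{def:sbm}
Fix $K\ge2$, a symmetric matrix $\bB\in(0,1)^{K\times K}$, and a probability vector $\bPi\in\R^{K}$ with positive entries. A \emph{stochastic block model} (SBM) graph on $n$ vertices has independent labels $\tau_{1},\dots,\tau_{n}$ drawn from $\bPi$. Given the labels, its symmetric adjacency matrix has independent entries $\bA_{ij}\sim\textrm{Bernoulli}(\bB_{\tau_{i}\tau_{j}})$ for $i\le j$. The model is \emph{homogeneous balanced} if
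\[
\bB=(a-b)\bI+b\bOne\bOne^{\top},\qquad \bPi=\tfrac{1}{K}\bOne,\qquad a,b\in(0,1),\quad a\neq b.
\]
It has \emph{affinity} structure if $a>b$ and is \emph{disassortative} if $a<b$. \hfill$\blacktriangle$
\end{definition}

Gaussian limits for the rows of the adjacency spectral embedding (ASE) and the Laplacian spectral embedding (LSE) are due to \citet{athreya2016} and \citet{tang2018}, and to \citet{rubin2017} for indefinite $\bB$. \citet{tang2018} proposed comparing the two limits by Chernoff information. \citet[Theorem~6]{cape2018} then evaluated $\rho^{\star}$ for affinity models with any number of blocks. They also treated the disassortative model with $K=2$.

Their $K$-block proof starts from an explicit Cholesky factor of $\bB$ and handles the embeddings separately. For ASE, it inverts an interpolated covariance matrix by the Sherman--Morrison--Woodbury formula and obtains a rational function of the interpolation parameter $t$. For LSE, it expands the covariance into five matrix terms, regroups them, and inverts again; the algebra of this second inversion is omitted there. In both parts the maximizer $t=\frac12$ is attributed to symmetry.

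The closest later simplification is that of \citet[Lemma~1]{gallagher2019}, who express the ASE criterion for full rank $\bB$ through block means and variances, with no reference to latent positions. This shortens the ASE part of the proof but leaves the harder LSE part. \citet{mu2020} obtain related closed forms for ASE with vertex covariates. \citet[Appendix~D.8]{du2021} meet the LSE quadratic form at $t=\frac12$ in sparse balanced models and also treat it by the Sherman--Morrison--Woodbury formula. \citet{park2026} prove a limit theorem for a family of normalizations containing ASE and LSE, and their Appendix~B.2.2 studies the Chernoff-optimal member for two balanced blocks. We know of no proof of the full $K$-block formula other than the original.

Several of our ingredients are borrowed. The coordinates in Section~\ref{sec:geometry} carry out the cancellation of \citet{gallagher2019}, here for LSE as well as ASE. Writing a Mahalanobis distance as a maximum over linear discriminants goes back to \citet{fisher1936}, and \citet{anderson1962} developed linear discrimination for unequal covariances. It is also a familiar principle that symmetry together with concavity places a Chernoff optimizer at $\frac12$. What this paper adds is Eq.~\eqref{eq:key}, which optimizes over the discriminant and over $t$ in a single step and so makes both inversions unnecessary.

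\section{Preliminaries}
\label{sec:prelim}
\subsection{Notation}
The standard basis of $\R^{K}$ is $e_{1},\dots,e_{K}$, the all-ones vector is $\bOne$, and the identity matrix is $\bI$. For positive definite $\bM$, put $\|x\|_{\bM}^{2}:=x^{\top}\bM x$. The Cauchy--Schwarz inequality for $\bM^{1/2}z$ and $\bM^{-1/2}x$, with its equality case, gives
\begin{equation}
\label{eq:CS}
\|x\|_{\bM^{-1}}^{2}=\max_{z\neq0}\frac{(z^{\top}x)^{2}}{z^{\top}\bM z}.
\end{equation}
We also use the weighted parallelogram law: for real $t$, $p$, and $p'$,
\begin{equation}
\label{eq:par}
tp^{2}+(1-t)p'^{2}=t(1-t)(p-p')^{2}+\bigl(tp+(1-t)p'\bigr)^{2}.
\end{equation}
For the homogeneous balanced model, abbreviate
\[
s:=a+(K-1)b,\qquad \lambda:=\frac{a-b}{s},\qquad v_{a}:=a(1-a),\qquad v_{b}:=b(1-b).
\]
Then $\bB\bOne=s\bOne$, and $\bB$ acts as multiplication by $a-b$ on $\bOne^{\perp}$. In particular, $\bB$ is invertible.

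\subsection{Latent positions and limiting covariances}
Let $\bB$ be invertible. Choose any factorization $\bB=\bX\bJ\bX^{\top}$ with $\bX\in\R^{K\times K}$ and $\bJ$ diagonal with entries $\pm1$. One exists by the spectral theorem, and $\bJ=\bI$ for affinity models. The \emph{latent position} of block $k$ is $\nu_{k}:=\bX^{\top}e_{k}$. With all sums running over $j=1,\dots,K$, set
\begin{gather*}
v_{kj}:=\bB_{kj}(1-\bB_{kj}),\qquad m_{k}:=\sum_{j}\pi_{j}\bB_{kj},\qquad \tilde{\nu}_{k}:=\frac{\nu_{k}}{\sqrt{m_{k}}},\\
\bDel:=\sum_{j}\pi_{j}\nu_{j}\nu_{j}^{\top},\qquad
\tilde{\bDel}:=\sum_{j}\frac{\pi_{j}}{m_{j}}\nu_{j}\nu_{j}^{\top},\qquad
r_{kj}:=\frac{\nu_{j}}{m_{j}}-\frac{\tilde{\bDel}\bJ\nu_{k}}{2m_{k}},
\end{gather*}
and define
\begin{align}
\bSig_{k}&:=\bJ\bDel^{-1}\Bigl[\sum_{j}\pi_{j}v_{kj}\,\nu_{j}\nu_{j}^{\top}\Bigr]\bDel^{-1}\bJ,\label{eq:SigA}\\
\tilde{\bSig}_{k}&:=\bJ\tilde{\bDel}^{-1}\Bigl[\sum_{j}\frac{\pi_{j}v_{kj}}{m_{k}}\,r_{kj}r_{kj}^{\top}\Bigr]\tilde{\bDel}^{-1}\bJ.\label{eq:SigL}
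\end{align}
These are the matrices $\bSig(\nu_{k})$ and $\tilde{\bSig}(\nu_{k})$ of \citet[Theorems~4 and~5]{cape2018}, with the expectations written as sums.

Their statistical meaning is as follows. Take the $K$ orthonormal eigenvectors of $\bA$ whose eigenvalues are largest in modulus, and scale each by the square root of that modulus. The rows $\widehat{X}_{i}$ of the resulting $n\times K$ matrix form the ASE. The same construction for $\bD^{-1/2}\bA\bD^{-1/2}$, where $\bD$ is the diagonal matrix of degrees, gives the rows $\breve{X}_{i}$ of the LSE. By \citet{rubin2017}, there are matrices $\bW_{n}$ and $\tilde{\bW}_{n}$ preserving the form $\bJ$ such that, for fixed $i$,
\[
\sqrt{n}\bigl(\bW_{n}\widehat{X}_{i}-\nu_{\tau_{i}}\bigr)
\qquad\text{and}\qquad
n\Bigl(\tilde{\bW}_{n}\breve{X}_{i}-\bigl(\textstyle\sum_{h=1}^{n}\bB_{\tau_{i}\tau_{h}}\bigr)^{-1/2}\nu_{\tau_{i}}\Bigr)
\]
converge in law to the mixtures $\sum_{k}\pi_{k}\mathcal{N}(0,\bSig_{k})$ and $\sum_{k}\pi_{k}\mathcal{N}(0,\tilde{\bSig}_{k})$, respectively. These limits motivate the next definition. Our proof does not use them.

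\section{Spectral embedding performance}
\label{sec:performance}
The Chernoff information between densities $f_{1}$ and $f_{2}$ is $\sup_{t\in(0,1)}[-\log\int f_{1}^{t}f_{2}^{1-t}]$. It is the error exponent of the best test between them from independent samples \citep{chernoff1952}. For $\mathcal{N}(\nu_{k},\bSig_{k}/n)$ and $\mathcal{N}(\nu_{l},\bSig_{l}/n)$ it equals
\[
\frac{n}{2}\sup_{t\in(0,1)}t(1-t)\|\nu_{k}-\nu_{l}\|^{2}_{\bSig_{kl}^{-1}(t)}+O(1),
\qquad \bSig_{kl}(t):=t\bSig_{k}+(1-t)\bSig_{l}.
\]
The LSE analogue uses $\tilde{\nu}_{k}$ and $\tilde{\bSig}_{kl}(t):=t\tilde{\bSig}_{k}+(1-t)\tilde{\bSig}_{l}$. Retaining the leading term for the least separated pair of blocks, \citet{cape2018} define
\begin{equation}
\label{eq:rho}
\rho^{\star}=\frac{\rho_{\mathrm{A}}^{\star}}{\rho_{\mathrm{L}}^{\star}}
:=\frac{\displaystyle\min_{k\neq l}\sup_{t\in(0,1)}t(1-t)\|\nu_{k}-\nu_{l}\|^{2}_{\bSig_{kl}^{-1}(t)}}
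{\displaystyle\min_{k\neq l}\sup_{t\in(0,1)}t(1-t)\|\tilde{\nu}_{k}-\tilde{\nu}_{l}\|^{2}_{\tilde{\bSig}_{kl}^{-1}(t)}}.
\end{equation}
Values above one favor ASE, and values below one favor LSE.

\section{Homogeneous balanced network structure}
\label{sec:structure}
Both parts of Eq.~\eqref{eq:rho} are determined by the quadratic
\begin{equation}
\label{eq:q}
q(\alpha):=v_{a}(1-\alpha\lambda)^{2}+v_{b}(1+\alpha\lambda)^{2}+(K-2)v_{b}(\alpha\lambda)^{2}.
\end{equation}

\begin{theorem}
\label{thm:main}
For every homogeneous balanced SBM in Definition~\ref{def:sbm},
\begin{equation}
\label{eq:parts}
\rho_{\mathrm{A}}^{\star}=\frac{(a-b)^{2}}{K\,q(0)},\qquad
\rho_{\mathrm{L}}^{\star}=\frac{(a-b)^{2}}{K\,q(1/2)}.
\end{equation}
Consequently,
\begin{equation}
\label{eq:main}
\rho^{\star}=1+\frac{(a-b)^{2}}{4(a+(K-1)b)^{2}\,(a(1-a)+b(1-b))}\times\psi_{a,b,K},
\end{equation}
where $\psi_{a,b,K}:=3a(a-1)+3b(b-1)(K-1)+4abK$ and the factor multiplying it is positive.
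\end{theorem}

For $a>b$, Eq.~\eqref{eq:main} is Theorem~6 of \citet{cape2018}. The following two remarks are not needed for the proof.

\begin{remark}[A ratio of variances]
Fix $k\neq l$ and let $\xi_{j}\sim\textrm{Bernoulli}(\bB_{kj})$ be independent. They represent the edges from a vertex in block $k$ to one vertex of each block. Then
\[
q(\alpha)=\operatorname{Var}\Bigl(\xi_{k}-\xi_{l}-\alpha\lambda\sum_{j}\xi_{j}\Bigr).
\]
Thus $\rho^{\star}=q(1/2)/q(0)$ is the factor by which the variance of the contrast $\xi_{k}-\xi_{l}$ changes when $\lambda/2$ times the degree $\sum_{j}\xi_{j}$ is subtracted. LSE is favored exactly when this correction lowers the variance.
\end{remark}

\begin{remark}[Other degree normalizations]
Let $a>b$ and $0\le\alpha<1$, and put $m:=s/K$. For the embedding of $\bD^{-\alpha}\bA\bD^{-\alpha}$, \citet[Theorem~1 and Corollary~1]{park2026} give the block centers $m^{-\alpha}\nu_{k}$ and the covariances
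\[
\frac{1}{Km^{2\alpha}}\sum_{j}v_{kj}\Bigl(\bDel^{-1}\nu_{j}-\frac{\alpha\nu_{k}}{m}\Bigr)\Bigl(\bDel^{-1}\nu_{j}-\frac{\alpha\nu_{k}}{m}\Bigr)^{\top}.
\]
By Eq.~\eqref{eq:coords} below, the associated quadratic form is $Km^{-2\alpha}Q_{k}(y)$, with $Q_{k}$ as in Eq.~\eqref{eq:Q}. The proof therefore applies unchanged, and the criterion for this embedding is $(a-b)^{2}/(Kq(\alpha))$. By Eq.~\eqref{eq:expand}, the best exponent in $[0,1)$ is $\max\{0,\,1-Kab/(v_{a}+(K-1)v_{b})\}$.
\end{remark}

\section{Discussion and Conclusions}
\label{sec:discussion}
The original proof computes each Mahalanobis distance in Eq.~\eqref{eq:rho} for every $t$ and maximizes afterwards. Most of its work goes into values of $t$ that play no role in the answer. Symmetry under $t\mapsto1-t$ shows that $\frac12$ is a critical point, but a further argument is needed to see that it is the global maximizer.

Here the distance is left in the form of a maximum. One identity bounds the objective for all $t$ and all directions, and it shows where equality holds. That identity replaces the two matrix inversions and establishes global optimality. It is also indifferent to the degree correction, so LSE needs no separate treatment. What remains is to evaluate a sum of squares at $e_{k}-e_{l}$.

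The argument does require that exchanging two blocks preserve the model. It therefore gives no closed form for the core-periphery or unbalanced models that \citet{cape2018} also examine.

\section{Supplementary material}
\label{sec:supp}
\subsection{Latent position geometry}
\label{sec:geometry}
In the homogeneous balanced model every $m_{k}$ equals $m:=s/K$, and $\bDel=\frac1K\bX^{\top}\bX=m\tilde{\bDel}$. Since $\bX$ is invertible, $\bX\bDel^{-1}\bX^{\top}=K\bI$, and $z=\bJ\bX^{\top}y$ is an invertible change of variables on $\R^{K}$. In these coordinates,
\begin{equation}
\label{eq:coords}
z^{\top}\nu_{k}=(\bB y)_{k},\qquad
z^{\top}\bJ\bDel^{-1}\nu_{j}=Ky_{j},\qquad
z^{\top}\bJ\tilde{\bDel}^{-1}r_{kj}=K\Bigl(y_{j}-\frac{(\bB y)_{k}}{2s}\Bigr).
\end{equation}
The third equality follows from the first two, because $\bJ\tilde{\bDel}^{-1}r_{kj}=\bJ\bDel^{-1}\nu_{j}-\nu_{k}/(2m)$.

For a parameter $0\le\alpha<1$, define
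\begin{equation}
\label{eq:Q}
Q_{k}(y):=\sum_{j}v_{kj}\Bigl(y_{j}-\frac{\alpha}{s}(\bB y)_{k}\Bigr)^{2}.
\end{equation}
Substituting Eq.~\eqref{eq:coords} into Eqs.~\eqref{eq:SigA} and~\eqref{eq:SigL} gives
\begin{equation}
\label{eq:forms}
z^{\top}\bSig_{k}z=K\,Q_{k}(y)\ \text{ with }\alpha=0,
\qquad
z^{\top}\tilde{\bSig}_{k}z=\frac{K}{m}\,Q_{k}(y)\ \text{ with }\alpha=\tfrac12.
\end{equation}
These forms are positive definite. Indeed, $Q_{k}(y)=0$ forces $y=\kappa\bOne$ with $\kappa=\frac{\alpha}{s}(\bB y)_{k}=\alpha\kappa$, so $y=0$.

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Proof:} Take $\alpha=0$ for ASE and $\alpha=\frac12$ for LSE. By Eq.~\eqref{eq:coords},
\[
z^{\top}(\nu_{k}-\nu_{l})=(a-b)(y_{k}-y_{l})=\sqrt{m}\;z^{\top}(\tilde{\nu}_{k}-\tilde{\nu}_{l}).
\]
Insert this and Eq.~\eqref{eq:forms} into Eq.~\eqref{eq:CS}. The factor $m$ cancels, and each of $\rho_{\mathrm{A}}^{\star}$ and $\rho_{\mathrm{L}}^{\star}$ equals, for its value of $\alpha$,
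\begin{equation}
\label{eq:var}
\frac{(a-b)^{2}}{K}\;\min_{k\neq l}\ \sup_{t\in(0,1),\ y\neq0}\ \frac{t(1-t)(y_{k}-y_{l})^{2}}{tQ_{k}(y)+(1-t)Q_{l}(y)}.
\end{equation}

Fix $k\neq l$ and put $u:=e_{k}-e_{l}$. Let $y'$ be $y$ with entries $k$ and $l$ exchanged, so that $y-y'=(y_{k}-y_{l})u$. The same exchange turns row $l$ of $\bB$ into row $k$. Hence $(\bB y)_{l}=(\bB y')_{k}$, and reindexing the sum in Eq.~\eqref{eq:Q} gives $Q_{l}(y)=Q_{k}(y')$. Applying Eq.~\eqref{eq:par} to each square in $Q_{k}$ now yields
\begin{equation}
\label{eq:key}
tQ_{k}(y)+(1-t)Q_{l}(y)=t(1-t)(y_{k}-y_{l})^{2}\,Q_{k}(u)+Q_{k}\bigl(ty+(1-t)y'\bigr).
\end{equation}
The last term is nonnegative, and it vanishes at $t=\frac12$, $y=u$, since $u'=-u$. The supremum in Eq.~\eqref{eq:var} is therefore exactly $1/Q_{k}(u)$.

Because $(\bB u)_{k}/s=\lambda$, the terms $j=k$, $j=l$, and $j\notin\{k,l\}$ of $Q_{k}(u)$ give the three terms of Eq.~\eqref{eq:q}. Thus $Q_{k}(u)=q(\alpha)$ for every pair $k\neq l$, which proves Eq.~\eqref{eq:parts}.

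Finally, put $w:=v_{a}+(K-1)v_{b}$, so that $\psi_{a,b,K}=4Kab-3w$. We have $v_{a}-v_{b}=(a-b)(1-a-b)$ and $s(1-a-b)=w-Kab$, whence $v_{a}-v_{b}=\lambda(w-Kab)$. Expanding Eq.~\eqref{eq:q} gives
\begin{equation}
\label{eq:expand}
q(\alpha)-q(0)=\alpha^{2}\lambda^{2}w-2\alpha\lambda(v_{a}-v_{b})=\lambda^{2}\bigl(\alpha^{2}w-2\alpha(w-Kab)\bigr).
\end{equation}
Since $q(0)=v_{a}+v_{b}$, it follows that
\[
\rho^{\star}=\frac{q(1/2)}{q(0)}=1+\frac{\lambda^{2}}{4(v_{a}+v_{b})}\,(4Kab-3w).
\]
This is Eq.~\eqref{eq:main}, and the factor $\lambda^{2}/(4(v_{a}+v_{b}))$ is positive because $a\neq b$. \hfill$\square$

\end{document}
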